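# Risk-Seeking Bayes-Optimal Policies in General Environments: Regret Polynomial in the Logarithm of the Prior Weight

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study agents that act optimally with respect to a Bayes-mixture $\xi$ over a class $\mathcal M$ of history-dependent environments. When the objective is the expected reward sum, the general regret bound grows like $1/w_\mu$, the inverse prior weight of the true environment $\mu$. It says nothing for continuous classes, or for the class of all computable environments. We show that these limitations come from the objective. We construct one computable, strictly increasing utility function of the reward sequence, independent of class, prior and horizon, whose exact Bayes-optimal policy has three properties. First, if $\mathcal M$ can be learned from every history with regret $\sqrt m$, then for every prior the policy has regret $\tilde O(K^2\sqrt m)$. Here $K\le\ln(1/w_\mu)$ is the redundancy of $\xi$, which is $O(\ln m)$ in smooth parametric classes. Second, with no condition on $\mathcal M$, the policy is self-optimizing in every environment of positive weight in which mistakes have a uniformly sublinear cost. Third, under the universal mixture of any reference machine it competes with every computable learning algorithm, with regret polynomial in the Kolmogorov complexity of $\mu$. The bounds concern actual rewards and hold with high probability at all times simultaneously. No concave utility has the second property.

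## 1 Introduction

**Bayesian reinforcement learning:** An agent that does not know its environment $\mu$ can put a prior $w$ on a class $\mathcal M$, form the mixture $\xi$, and act optimally for $\xi$. Hutter [Hut02] proved that this policy is self-optimizing on a countable class whenever any policy is. Quantitatively, if some policy has regret $\Delta(m)$ throughout $\mathcal M$, then the Bayes-optimal policy for horizon $m$ has expected regret at most $\Delta(m)/w_\mu$.

Much more is true in sequence prediction. There the loss bounds depend only on the redundancy of $\xi$, which is at most $\ln(1/w_\mu)$ [Hut01]. They therefore cover continuous classes and the universal prior. The conclusions of [Hut02] raise the corresponding issues for agents: continuous classes, non-asymptotic bounds of this type, the universal prior, and guarantees for the actual reward sum.

**The obstruction:** For expected reward sums such results are false in general. A Bayes-optimal agent may need a horizon of order $1/w_\mu$ before it learns anything (Section 4). An arbitrarily patient agent can fail at a parameter in the support of its prior [FH26]. The universal agent AIXI [Hut05] is not asymptotically optimal [Ors13], and some reference machines make it keep a bad bandit arm forever [LH15]. The usual remedy is to replace Bayes-optimality by a rule that explores more.

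**Main new results:** We keep the prior and exact Bayes-optimality, and change only how reward sequences are valued. In [Hut02] a growing effective horizon removed one obstacle to learning. Here a preference for risk removes the remaining ones. We define a single strictly increasing utility $u$, and let $p$ maximize its $\xi$-expectation.

- **Learnable classes (Theorem 2).** If $\mathcal M$ is learnable from every history with expected regret $C\sqrt m$, then $p$ has regret $\tilde O(C^2K^2\sqrt m)$, where $K$ is the redundancy. The class and the prior may be uncountable. The time needed to become nearly optimal is polynomial in $\ln(1/w_\mu)$.
- **Arbitrary classes (Theorem 3).** Whatever else $\mathcal M$ contains, $p$ attains every reward rate that can be sustained in $\mu$, provided $w_\mu>0$.
- **The universal mixture (Theorem 5).** For every reference machine, $p$ attains every rate that a computable learning algorithm sustains. The regret bound has a constant depending on the algorithm and the machine, and is polynomial in the redundancy. In particular $p$ has regret $\tilde O(\sqrt m)$ in every ergodic Markov decision process (MDP), even if its transition probabilities are incomputable.

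**Earlier work:** Frequentist guarantees for exact Bayes-optimal policies are known for particular models and priors, such as two-armed Gaussian bandits [Lat16] and Dirichlet-like priors in generalized bandits [FH26]. In general countable classes, asymptotic optimality has been obtained by added exploration [Lat13], optimism [SH15] and Thompson sampling [LLOH16]. Bounds logarithmic in the class size or prior mass are known for purpose-built algorithms in bandit and episodic problems [Zha22, FKQR21]. O'Donoghue [ODo21] uses an epistemic risk-seeking utility to design an algorithm with small prior-averaged regret in tabular MDPs. Wyeth and Hutter [WH25] define universal agents with general utilities. To our knowledge, no earlier work gives bounds like those of Theorems 2 and 5 for an exact expected-utility maximizer in general environments.

Our construction borrows exponential utility from risk-sensitive control [HM72], and the idea of testing and discarding claimed reward rates from [RH08, ALB13]. It is close in spirit to prior-free incentive contracts [Cha13].

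**Contents:** Section 2 gives the model. Section 3 defines $u$ and proves Pareto optimality. Section 4 contains the main estimate and treats learnable classes. Section 5 treats arbitrary classes and shows that concave utilities fail. Section 6 treats the universal mixture, Section 7 applies the results to MDPs, and Section 8 concludes.

## 2 Bayesian Agents with General Utilities

**The agent model:** In cycle $t$ the agent chooses an action $y_t\in\mathcal Y$ and receives a percept $x_t\in\mathcal X$. Both sets are finite. Each percept carries a rational reward $r_t\in[0,1]$, and some percept has reward $1$. Distinct rewards differ by at least a rational number $\eta\in(0,1]$.

A history $h=y_1x_1\dots y_tx_t$ has length $|h|=t$. An environment $\nu$ gives the probability $\nu(h)$ of the percepts given the actions, so $\nu(\emptyset)=1$ and $\sum_x\nu(hyx)=\nu(h)$. We write $\mathbf E^\pi_\nu[\,\cdot\mid h]$ for expectation when policy $\pi$ is followed after $h$. The expected sum of the next $n$ rewards is $V_n^{\pi\nu}(h)$, and its maximum over $\pi$ is $V_n^{*\nu}(h)$. For an interval $I$ of cycles, $r(I)$ is the sum of its rewards.

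**The mixture:** Let $w$ be any probability measure on $\mathcal M$, and let $\xi(h)=\int\nu(h)\,dw(\nu)$. The *redundancy* of $\xi$ at the true environment $\mu$ is
$$K_m:=\max\{\ln(\mu(h)/\xi(h)):\ |h|\le m,\ \mu(h)>0\}.$$
It is nonnegative and nondecreasing, and we assume that it is finite. If $\mu$ has weight $w_\mu>0$, then $K_m\le\ln(1/w_\mu)$.

**Utilities and optimal policies:** A *utility* is a function of the infinite reward sequence that is continuous in the product topology. By compactness some deterministic policy maximizes its $\xi$-expectation, and randomization does not help. Such a policy is also optimal conditional on every history that it reaches with positive $\xi$-probability.

**Performance measures:** Performance is always measured by the plain reward sum. The regret against a rate $g\in[0,1]$ is
$$\mathrm{Reg}_m(g):=gm-(r_1+\dots+r_m).$$
Write $g_\nu:=\lim_nV_n^{*\nu}(\emptyset)/n$ when the limit exists. A policy is *self-optimizing* in $\mu$ if $\limsup_m\mathrm{Reg}_m(g_\mu)/m\le0$ almost surely. By Fatou's lemma this implies the convergence of average values used in [Hut02]. Throughout, $\beta\in[\frac12,1)$.

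**Definition 1 (Learnable class).** *Let $1\le C_1\le C_2\le\dots$. The class $\mathcal M$ is $(C_n,\beta)$-learnable if every $g_\nu$ exists and, for every $n\ge1$ and history $h$, there is a policy $\pi$ such that all $\nu\in\mathcal M$ with $\nu(h)>0$ satisfy*
$$|V_n^{*\nu}(h)-ng_\nu|\le C_n^2n^{2\beta-1},\qquad V_n^{*\nu}(h)-V_n^{\pi\nu}(h)\le C_nn^\beta .$$

The first condition limits the lasting effect of the past. The second is the hypothesis of [Hut02, Thm. 4(i)], imposed after every history.

**Definition 2 (Steady rewards and sustained rates).** *The rewards of an interval are $(g,b)$-steady if $r(I)\ge g|I|-b$ for every subinterval $I$. A strategy assigns to each history $h$ and integers $n,q\ge1$ a deterministic policy $\pi_{h,n,q}$ for the $n$ cycles after $h$. It sustains $g$ in $\mu$ with parameters $(C,\beta)$, where $C\ge1$, if the following holds whenever $\mu(h)>0$ and $q\ge\ln 2n$: under $\pi_{h,n,q}$ these $n$ rewards are $(g,Cqn^\beta)$-steady with $\mu$-probability at least $1-e^{-q}$.*

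**Lemma 1 (Concentration in learnable classes).** *Let $\mathcal M$ be $(C_n,\beta)$-learnable, let $n\le L$ and $b\ge15C_LL^\beta$, and let $\nu\in\mathcal M$ have $\nu(h)>0$. Let $S$ be the sum of the $n$ rewards after $h$.*

*(i) Every policy $\pi$ satisfies $\mathbf E_\nu^\pi[e^{(S-ng_\nu)/b}\mid h]\le3/e$.*

*(ii) Under the policy of Definition 1, these rewards are $(g_\nu,b)$-steady with $\nu$-probability at least $\frac12$.*

**Proof:** Number the cycles after $h$ by $1,\dots,n$, and let $h_t$ be the history after $t$ of them. Put $g=g_\nu$ and
$$W_t=V^{*\nu}_{n-t}(h_t)-(n-t)g,\qquad d=\min\{L,C_L^2L^{2\beta-1}\}.$$
Then $W_n=0$, $|W_t|\le d$, and $1\le d\le\sqrt{dL}\le b/15$. Bellman's equation gives
$$\alpha_t:=W_{t-1}-\mathbf E[r_t-g+W_t\mid h_{t-1}y_t]\ge0 .$$

(i) Let $\lambda=1/b$. From $e^{\lambda(r_t-g)}\le1+\lambda(r_t-g)+\lambda^2$ and $|\lambda W_t|\le\frac12$ we get
$$\mathbf E[e^{\lambda(r_t-g)}(1+\lambda W_t)\mid h_{t-1}y_t]\le1+\lambda W_{t-1}+\tfrac52\lambda^2d\le(1+\lambda W_{t-1})e^{5\lambda^2d}.$$
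Iterating bounds the expectation by $\frac{16}{15}e^{5/225}<3/e$.

(ii) We have $\mathbf E\sum_t\alpha_t=V_n^{*\nu}(h)-V_n^{\pi\nu}(h)\le\min\{L,b/15\}$. The variables $Z_t=r_t-g+W_t-W_{t-1}+\alpha_t$ are martingale differences, and
$$\mathbf EZ_t^2=\mathbf E(r_t-g+W_t)^2-\mathbf E(W_{t-1}-\alpha_t)^2\le\mathbf EW_t^2-\mathbf EW_{t-1}^2+3d+2d\,\mathbf E\alpha_t .$$
Hence $\sum_t\mathbf EZ_t^2\le5dL$. By the inequalities of Kolmogorov and Markov, with probability at least $\frac12$ all partial sums of $Z_t$ have absolute value at most $2\sqrt{5dL}$, and $\sum_t\alpha_t\le4b/15$. On this event every interval satisfies
$$g|I|-r(I)\le4\sqrt{5dL}+4b/15+2d\le b.\qquad\square$$

## 3 The Utility $u$ and Pareto Optimality

**Shortfall:** Fix a *target* $\theta\in[0,1]$ and a *tolerance* $b\ge1$. The *shortfall* of an interval $J$ is
$$N(J):=\max_{\mathcal I}\sum_{I\in\mathcal I}\big(\theta|I|-r(I)-b\big),$$
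where $\mathcal I$ ranges over families of disjoint subintervals of $J$, including the empty family. This is the downward truncated variation [Loc11] of the partial sums of $r_t-\theta$. It has four elementary properties.

- **(N1)** $N$ is nonincreasing in every reward. Appending a cycle increases it by an amount in $[0,1]$.
- **(N2)** $r(J)\ge\theta|J|-b-N(J)$.
- **(N3)** For adjacent intervals, $N(J)+N(J')\le N(J\cup J')\le N(J)+N(J')+b$.
- **(N4)** If the rewards of $J$ are $(g,b)$-steady, then $N(J)\le(\theta-g)_+|J|$.

For the second part of (N1), delete the new cycle from an optimal family. For the upper bound in (N3), split the interval, if any, that meets both $J$ and $J'$. The other statements are immediate.

**Epochs and contracts:** Epoch $j\ge0$ consists of cycles $2^j,\dots,2^{j+1}-1$. Within it we write $T=2^j$ and $B=\sqrt T$. Let $\bar r$ be the average reward of the preceding epoch, with $\bar r=0$ for $j=0$. A *contract* is a triple $(\theta,b,L)$ such that

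- $\theta\in[0,1]$ is $0$ or has the form $\bar r+k2^{-i}$, with integers $|k|\le8$ and $0\le i\le j$;
- $b\le B$ and $L\le T$ belong to $\{1,2,4,\dots\}$.

There are at most $18(j+1)^3$ contracts. We list them in decreasing order of their *claim* $\theta-2B/L$, breaking ties lexicographically.

**Trials:** Each epoch is divided into consecutive *trials*, the first of which uses the first contract. A trial is scheduled for $L$ cycles, or up to the end of the epoch if that comes sooner. It *fails*, and ends at once, if its shortfall reaches $B$. After a failure the next trial uses the next contract. Otherwise the contract is kept. A contract with $\theta=0$ cannot fail, so the list is never exhausted.

**Definition 3 (The utility $u$ and the policy $p$).** *The payoff of a trial is $\varphi=0$ if it fails. Otherwise it is $\varphi=e^{-N/b}$, where $N$ is its shortfall. Set*
$$u:=\sum_{\text{trials}}c_t\,(\varphi+e^{-4t}S),\qquad c_t:=\eta^te^{-2t^2},$$
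*where $t$ is the first cycle of the trial and $S$ is its reward sum. From now on, $p$ is any deterministic policy maximizing $\mathbf E_\xi^pu$.*

The payoff $e^{-N/b}$ is convex in the shortfall, which makes the agent seek risk. The weights give the current trial priority over later ones. Indeed $S\le t$, so each bracket is at most $2$, and all trials after the one starting at $t$ together contribute at most
$$4c_{t+1}<\eta e^{-4t}c_t.\tag{1}$$

Say that one random reward sequence *dominates* another if they can be coupled so that the first is at least the second in every cycle.

**Theorem 1 (Monotonicity and Pareto optimality).** *The function $u$ is computable, continuous and strictly increasing in the coordinatewise order. No policy has a reward sequence that dominates that of $p$ in every $\nu\in\mathcal M$ and differs from it in law on a set of positive prior weight.*

**Proof:** The trials starting by cycle $t$ are determined by the first $2t$ rewards. With (1) this gives computability and continuity.

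Let $r'\ge r$ be distinct sequences. The trial containing their first difference starts at the same cycle $t$ and has the same contract in both. By (N1), under $r'$ it lasts at least as long and has at least the same payoff. Its reward sum is larger by at least $\eta$. Earlier trials agree, so (1) gives $u(r')>u(r)$.

A dominating policy as in the statement would therefore have strictly larger $\xi$-expected utility than $p$. $\square$

## 4 Self-optimizing Policy $p$ in Learnable Classes

Three lemmas prepare all our regret bounds. The first is the main estimate.

**A single trial:** Fix a trial with contract $(\theta,b,L)$ that starts after a history $h_0$ reached by $p$ with positive $\xi$-probability. Let $h$ extend $h_0$ within the scheduled cycles. Write $N(h)$ for the shortfall of the elapsed cycles, $n(h)$ for the number of scheduled cycles left, and $N'$ for the shortfall of those remaining cycles alone. Define
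$$G(h):=\xi(h)\max_\pi\mathbf E^\pi_\xi[e^{-N'/b}\mid h],$$
with $G(h)=0$ if $\xi(h)=0$. The trial *fails inside* a set $\mathcal G$ if it fails and all histories from $h_0$ to the failure lie in $\mathcal G$.

**Lemma 2 (Failure probability of a trial).** *Let $\kappa\ge0$ and $a\ge1$. Let $\Psi$ satisfy $G(h)\le3\Psi(h)$ for all $h$ as above. Suppose that every $h\in\mathcal G$ has $\xi(h)>0$ and*

*(i) $e^{-\kappa}\xi(h)\le\Psi(h)\le\xi(h)$,*

*(ii) $G(h)\ge\Psi(h)/a$,*

*(iii) $\sum_x\Psi(hyx)\le e^{\kappa/n(h)}\Psi(h)$ for all $y$, if $n(h)\ge1$.*

*Put $A=B/b$. Under $\xi$ and $p$, given $h_0$, the trial fails inside $\mathcal G$ with probability at most*
$$2\exp\Big(\kappa(3+2\ln L)-\frac A{192a}\Big).$$

Thus $A$ only has to exceed a quantity linear in $\kappa$, although $\Psi$ may be smaller than $\xi$ by a factor $e^{-\kappa}$. The proof uses the optimality of $p$ after every history. As in Khas'minskii's lemma [Kha59], a bound that holds conditionally at all times yields an exponential tail.

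**Proof:** If $A<2(\kappa+\ln a+4)$, the bound exceeds $1$. So assume the reverse inequality, which also gives $B\ge8$. For histories reached by $p$ in the trial, let
$$F(h):=\xi(h)\,e^{N(h)/b}\,\mathbf E_\xi^p[\varphi\mid h].$$
By (N3) and the definition of $\varphi$,
$$e^{-(N(h)+N')/b-1}-e^{-A}\le\varphi\le e^{-(N(h)+N')/b}.\tag{2}$$
The upper bound gives $F\le G\le3\Psi$.

Let $t$ be the first cycle of the trial, so that $A\le t$. By (1) and the conditional optimality of $p$, no policy exceeds $\mathbf E_\xi^p[\varphi\mid h]$ by more than $(t+1)e^{-4t}\le e^{-A}$. Hence, for $h\in\mathcal G$ with $N(h)\le B/2+1$, the lower bound in (2) together with (i) and (ii) gives
$$F(h)\ge\frac{G(h)}e-2\xi(h)e^{N(h)/b-A}\ge\Big(\frac1{ea}-2e^{\kappa+1-A/2}\Big)\Psi(h)\ge\frac{\Psi(h)}{4a}.\tag{3}$$

Put $\rho=1/(96a)$ and
$$Y(h):=(6\Psi(h)-F(h))\,e^{\rho N(h)/b}.$$
Take $h\in\mathcal G$ with $N(h)<B/2$ and $n(h)\ge1$, and let $y=p(h)$. For a successor $h'=hyx$ let $z=(N(h')-N(h))/b\in[0,1]$. The definition of $F$ gives $\sum_xF(h')e^{-z}=F(h)$.

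If $h'\in\mathcal G$, we use in turn $e^{\rho z}\le1+2\rho z$, then (3), then $1-e^{-z}\ge z/2$:
$$\begin{aligned}(6\Psi(h')-F(h'))e^{\rho z}&\le6\Psi(h')-F(h')+12\rho z\Psi(h')\\&\le6\Psi(h')-F(h')+\tfrac z2F(h')\\&\le6\Psi(h')-F(h')e^{-z}.\end{aligned}$$
The last expression is nonnegative for every successor, whether or not it lies in $\mathcal G$. With $\omega=e^{\kappa/n(h)}$, condition (iii) now yields
$$\sum_{x:\,h'\in\mathcal G}Y(h')\le(6\omega\Psi(h)-F(h))e^{\rho N(h)/b}\le(2\omega-1)Y(h)\le\omega^2Y(h).\tag{4}$$
The middle inequality uses $6\Psi-F\ge3\Psi$.

We may assume $h_0\in\mathcal G$. Let $\mathcal S$ consist of the histories at which, under $p$, the shortfall first reaches $B/2$ without the trial having left $\mathcal G$. Iterate (4), using $\sum_{n\le L}1/n\le1+\ln L$:
$$\sum_{h\in\mathcal S}Y(h)\le e^{2\kappa(1+\ln L)}Y(h_0)\le6e^{2\kappa(1+\ln L)}\xi(h_0).$$
Each $h\in\mathcal S$ has $Y(h)\ge3e^{-\kappa}e^{\rho A/2}\xi(h)$. A failure inside $\mathcal G$ passes through $\mathcal S$, so the claim follows. $\square$

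**Fair trials:** Fix a rate $g\in[0,1]$ and numbers $\varepsilon_j\ge0$ and $\Lambda_j,A_j\ge1$. A contract of epoch $j$, and every trial using it, is called *fair* if
$$\theta\le g-\varepsilon_j,\qquad b\ge\Lambda_jL^\beta,\qquad B/b\ge A_j.$$
These numbers occur only in the analysis. The utility does not depend on them.

**Lemma 3 (Change of measure).** *Let $\delta\in(0,1)$. Suppose that Lemma 2 applies to every fair trial of epoch $j$ with constants $\kappa_j$ and $a_j$, and that*
$$A_j=192a_j\big[K_{2T}+\kappa_j(3+2\ln T)+\ln(16T^2/\delta)\big].\tag{5}$$
*Then the $\mu$-probability that some fair trial fails inside its set $\mathcal G$ is at most $\delta/4$.*

**Proof:** Fix a cycle of epoch $j$. By Lemma 2, a fair trial starts there and fails inside $\mathcal G$ with $\xi$-probability at most $e^{-K_{2T}}\delta/(8T^2)$. This event is determined by the first $2T$ cycles, so its $\mu$-probability is at most $\delta/(8T^2)$. Sum over the $T$ cycles and over $j$. $\square$

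All our bounds are expressed through the function
$$\mathcal R(m,\Gamma):=\sqrt m\,\ln^3(2m)+\Gamma^{1/\beta}m^{\beta'},\qquad\beta':=\frac{3\beta-1}{2\beta}\in[\beta,1).$$
For $\beta=\frac12$ this is $\sqrt m\,(\ln^3(2m)+\Gamma^2)$. Constants in $O(\mathcal R)$ are absolute.

**Lemma 4 (From trials to regret).** *Suppose that no fair trial has failed by cycle $m$. Suppose also that $\Lambda_jA_j\le\Gamma$ and $\varepsilon_j\le\Gamma T^{\beta-1}$ for all $j\le\log_2m$. Then $\mathrm{Reg}_m(g)\le O(\mathcal R(m,\Gamma))$.*

**Proof:** Let $R_j$ be the regret accumulated in epoch $j$ up to cycle $m$. It may be negative. Put $R_{-1}=0$. We show that
$$R_j\le\tfrac12|R_{j-1}|+E_j,\qquad E_j=O\big((j+1)^3\sqrt T+\Gamma^{1/\beta}T^{\beta'}\big).\tag{6}$$
Note that $T^{\beta'}=TB^{1-1/\beta}$. If $B<2\Gamma$, then $R_j\le T\le4\Gamma^{1/\beta}T^{\beta'}$. This case includes $j=0$.

Otherwise we select a contract. Let $b$ be the largest power of two not exceeding $B/A_j$, so that $b/\Lambda_j\ge B/(2\Gamma)\ge1$. Let $L$ be the largest power of two not exceeding $(b/\Lambda_j)^{1/\beta}$. Then
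$$\tfrac18(B/\Gamma)^{1/\beta}\le L\le b^2\le T.$$
Put $g'=(g-\varepsilon_j)_+$, and take the largest $i\le j$ with $|g'-\bar r|\le8\cdot2^{-i}$. Round $g'$ down to $\bar r+2^{-i}\mathbb Z$, and replace a negative result by $0$. This gives an admissible target $\theta$ with
$$0\le g'-\theta\le2^{-i}\le\tfrac14|g'-\bar r|+1/T.$$

The contract $(\theta,b,L)$ is fair or has target $0$, so it has not failed. Every trial of the epoch so far therefore has a claim of at least $c:=\theta-2B/L$.

By (N2), a trial that runs the full length of its contract without failing earns at least its claim per cycle. Any other trial earns at least its claim per cycle minus a total of $3B$. The other trials are the failed ones and possibly the last one, so there are at most $18(j+1)^3$ of them. Since $T|g-\bar r|=2|R_{j-1}|$,
$$\begin{aligned}R_j&\le T(g-c)+54(j+1)^3B\\&\le\tfrac12|R_{j-1}|+2\varepsilon_jT+1+16\Gamma^{1/\beta}T^{\beta'}+54(j+1)^3B.\end{aligned}$$
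As $\varepsilon_jT\le\Gamma T^\beta\le\Gamma^{1/\beta}T^{\beta'}$, this proves (6).

The right side of (6) also bounds the positive part $R_j^+$. Summing over $j\le\log_2m$ gives
$$\mathrm{Reg}_m(g)=2\sum_jR_j^+-\sum_j|R_j|\le2\sum_jE_j=O(\mathcal R(m,\Gamma)).\qquad\square$$

**Theorem 2 (Regret in learnable classes).** *Let $\mathcal M$ be $(C_n,\beta)$-learnable, let $w$ be any prior on it, and let $\mu\in\mathcal M$ and $\delta\in(0,1)$. With $\mu$-probability at least $1-\delta$, the policy $p$ satisfies, for all $m$,*
$$\mathrm{Reg}_m(g_\mu)\le O(\mathcal R(m,\Gamma_m)),\qquad\Gamma_m=C_m\big(K_{3m}+\ln\tfrac2\delta\big)\ln(2m).$$
*In particular, $p$ is self-optimizing in $\mu$ whenever $C_m(K_{3m}+1)\ln m=o(m^{(1-\beta)/2})$.*

The prior enters only through the redundancy, as it does in sequence prediction. No such bound holds for the expected reward sum. Take two deterministic bandits in which a safe arm pays $\frac12$, while a risky arm pays $1$ in $\mu$ and $0$ in the other. This class is $(1,\frac12)$-learnable. For a horizon $m<(1-w_\mu)/w_\mu$, trying the risky arm changes the $\xi$-value by at most $\frac12w_\mu m-\frac12(1-w_\mu)<0$. The reward maximizer therefore has regret $m/2$. The average regret of $p$, by contrast, is small once $m$ exceeds a fixed power of $\ln(1/w_\mu)$.

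**Proof:** Under $\mu$ and $p$, the ratio $\xi(h_t)/\mu(h_t)$ along the actual history is a nonnegative supermartingale that starts at $1$. By Ville's inequality, with probability at least $1-\delta/2$ the history stays forever in
$$\mathcal G:=\{h:\ 0<\xi(h)\le2\mu(h)/\delta\}.\tag{7}$$
Take $g=g_\mu$. In epoch $j$ put
$$\Lambda_j=15C_T,\qquad\kappa_j=K_{3T}+\ln(24/\delta),\qquad\varepsilon_j=\kappa_j\Lambda_jT^{\beta-1},\qquad a_j=2,$$
and define $A_j$ by (5).

We first show that the environments almost as good as $\mu$ keep posterior weight at least $e^{-\kappa_j}$. Let $\zeta(h)$ be the integral of $\nu(h)$ over those $\nu$ with $g_\nu\ge g_\mu-\varepsilon_j$. Fix $h\in\mathcal G$ with $|h|<2T$, and follow the policy of Definition 1 for $T$ further cycles. Consider the event that they yield at least $g_\mu T-b_0$, where $b_0=\Lambda_jT^\beta$.

By Lemma 1(ii) this event has $\mu$-probability at least $\frac12$. If $g_\nu<g_\mu-\varepsilon_j$, then its $\nu$-probability is at most $3e^{-\kappa_j}$, by Lemma 1(i), Markov's inequality and $\varepsilon_jT=\kappa_jb_0$. Therefore
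$$\tfrac12e^{-K_{3T}}\mu(h)\le\zeta(h)+3e^{-\kappa_j}\xi(h).$$
By (7) the left side is at least $6e^{-\kappa_j}\xi(h)$. Hence
$$\zeta(h)\ge e^{-\kappa_j}\xi(h).\tag{8}$$

Now consider a fair trial. Let $\sigma_\nu=(\theta-g_\nu)_+$ and
$$\Psi(h):=\int\nu(h)\,e^{-\sigma_\nu n(h)/b}\,dw(\nu).$$
We check the hypotheses of Lemma 2, writing $n=n(h)$.

- By (N2) and Lemma 1(i), every policy satisfies $\mathbf E^\pi_\nu[e^{-N'/b}\mid h]\le\min\{1,3e^{-(\theta-g_\nu)n/b}\}$. Thus $G\le3\Psi$ everywhere.
- Fairness gives $\sigma_\nu=0$ on the set defining $\zeta$. So $\zeta\le\Psi\le\xi$, and (8) gives (i).
- By Lemma 1(ii) and (N4), one policy achieves $N'\le\sigma_\nu n$ with probability at least $\frac12$ in every $\nu$. So $G\ge\Psi/2$, which is (ii).
- Hölder's inequality and (i) give (iii):
$$\sum_x\Psi(hyx)=\int\nu(h)e^{-\sigma_\nu(n-1)/b}\,dw\le\Psi(h)^{1-1/n}\xi(h)^{1/n}\le e^{\kappa_j/n}\Psi(h).$$

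By Lemma 3 and (7), with probability at least $1-\delta$ no fair trial ever fails. Finally $\kappa_j\le A_j=O(\kappa_j\ln2T)$, so Lemma 4 applies with $\Gamma=O(\Gamma_m)$. The last assertion follows because $\delta$ is arbitrary. $\square$

## 5 Arbitrary Classes

We now drop every assumption on the other members of $\mathcal M$. They may contain traps, or be designed to discourage exploration.

**Theorem 3 (Regret in arbitrary classes).** *Let $\xi\ge w_\mu\mu$ with $w_\mu>0$.*

*(i) Suppose some strategy sustains $g$ in $\mu$ with parameters $(C,\beta)$. With $\mu$-probability at least $1-\delta$, the policy $p$ satisfies, for all $m$,*
$$\mathrm{Reg}_m(g)\le O(\mathcal R(m,\Gamma_m)),\qquad\Gamma_m=\frac C{w_\mu\delta}\ln^2\frac{4m}{w_\mu\delta}.$$

*(ii) With no assumption on $\mu$, almost surely*
$$\liminf_{m\to\infty}\frac{r_1+\dots+r_m}m\ \ge\ \sup_k\ \inf_{h:\,\mu(h)>0}\frac{V_k^{*\mu}(h)}k .$$

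By (ii), $p$ is self-optimizing in every $\mu$ of positive weight for which $V_k^{*\mu}(h)/k\to g_\mu$ uniformly in $h$.

**Proof:** (i) Use the set $\mathcal G$ of (7). Put $q=\lceil\ln2T\rceil$, $\Lambda_j=Cq$, $\varepsilon_j=\kappa_j=0$ and $\Psi=\xi$. In a fair trial, (N4) shows that $\pi_{h,L,q}$ achieves $N'=0$ with $\mu$-probability at least $\frac12$. So for $h\in\mathcal G$,
$$G(h)\ge\tfrac12w_\mu\mu(h)\ge\tfrac14w_\mu\delta\,\xi(h).$$
The other hypotheses of Lemma 2 are trivial for $\Psi=\xi$, so it applies with $a_j=4/(w_\mu\delta)$. Lemmas 3 and 4, with $K_{2T}\le\ln(1/w_\mu)$, give the bound.

(ii) Fix $k$ and let $g$ be the corresponding infimum. Consider the strategy that plays successive blocks of $k$ cycles, each optimally for $\mu$. Every block has conditional expected reward at least $kg$.

Within $n$ cycles, a given run of whole blocks falls short of rate $g$ by more than $k\sqrt{2nq}$ with probability at most $e^{-4q}$, by the Azuma–Hoeffding inequality. There are at most $n^2\le e^{2q}$ such runs. Every interval consists of such a run and at most $2k$ further cycles. So the strategy sustains $g$ with parameters $(4k,\frac12)$. Apply (i), let $\delta\to0$, and take the supremum over $k$. $\square$

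**Theorem 4 (Necessity).** *Suppose there are two actions, and that the rewards $0,\frac12,1$ are available.*

*(i) There is a mixture of two environments, one of them a deterministic bandit $\mu$, such that for every concave, strictly increasing utility on $[0,1]^\infty$ the Bayes-optimal policy has regret $m/2$ in $\mu$.*

*(ii) No rule for choosing policies achieves the bound of Theorem 3(i) with $1/w_\mu$ replaced by a power of $\ln(1/w_\mu)$.*

Part (i) covers every summable positive discount sequence. Its construction is the dogmatic prior of [LH15].

**Proof:** (i) In $\mu$ the safe action pays $\frac12$ and the risky action pays $1$. In $\nu$ the safe action pays $\frac12$, but all rewards are $0$ from the first risky action onwards. Let $w_\mu=\frac13$, and let $v$ be the utility. A policy that first takes the risky action after a string $s$ of rewards $\frac12$ has expected utility at most
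$$\tfrac13v(s,1,1,\dots)+\tfrac23v(s,0,0,\dots)\le v(s,\tfrac13,\tfrac13,\dots)<v(\tfrac12,\tfrac12,\dots).$$
So the optimal policy always plays safe.

(ii) For each action string $z$ of length $k$, let $\nu_z$ pay $0$ until $z$ has been played and $1$ from then on. Give each weight $2^{-k}$. In each, rate $1$ is sustained with parameters $(k,\frac12)$. In $2^{k-1}$ cycles a policy can try at most half of the strings. So in some $\nu_z$ it earns nothing during these cycles with probability at least $\frac12$. For large $k$ this contradicts any bound of the form $\sqrt m\,\mathrm{poly}(k,\ln m)$. $\square$

## 6 The Universal Mixture

Fix a standard numbering of algorithms. Let $Q$ be the set of indices $i$ that compute an environment $\nu_i$. Let $K(i)$ be prefix Kolmogorov complexity with respect to any optimal reference machine [LV08]. The *universal mixture* is
$$\xi\ \propto\ \sum_{i\in Q}2^{-K(i)}\nu_i .$$
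If $\mu=\nu_i$, then $K_m\le K(i)\ln2$. This class is not learnable, so Theorem 2 does not apply, and the bound of Theorem 3 is exponential in $K(i)$. Nevertheless, the dependence is polynomial on every subclass that a computable strategy can handle.

**Theorem 5 (Regret under the universal mixture).** *For every reference machine and every computable strategy $\pi$ there is a constant $c_\pi$ with the following property. Let $\mu$ be any environment, computable or not, in which $\pi$ sustains $g$ with parameters $(C,\beta)$. With $\mu$-probability at least $1-\delta$, the policy $p$ satisfies, for all $m$,*
$$\mathrm{Reg}_m(g)\le O(\mathcal R(m,\Gamma_m)),\qquad\Gamma_m=c_\pi C\,(K_{2m}+\ell)\,\ell^{11},\qquad\ell=\ln\frac{4m}\delta .$$

The constant $c_\pi$ does not depend on $\mu$, $g$, $C$ or $\beta$. So $\pi$ may be a single learning algorithm that sustains the optimal rate throughout a large class. A change of reference machine changes only $c_\pi$ and an additive constant in $K_m$. For expected reward sums, [LH15] rules out an invariance theorem of this kind.

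The dogmatic prior of [LH15] modifies $\xi$ so that leaving a given policy is punished. We use the opposite modification, in which following $\pi$ always succeeds.

**Proof:** Fix integers $j\ge0$ and $k,q\ge1$. Let $(\theta,b,L)$ be the $k$-th contract of epoch $j$, which is a computable function of the earlier rewards. Call a history *broken* if it has prefixes $h$ and $h'$ such that

- $2^j-1\le|h|<|h'|\le\min\{|h|+L,\,2^{j+1}-1\}$,
- the actions between $h$ and $h'$ are those of $\pi_{h,L,q}$, and
- the rewards between $h$ and $h'$ are not $(\theta,b)$-steady.

If there is no $k$-th contract, the history is unbroken. Being broken is decidable. Since $\theta\le1$, appending a cycle with reward $1$ to an unbroken history leaves it unbroken.

For an environment $\nu$, let $\nu^\circ$ simulate $\nu$ until the percept drawn by $\nu$ would break the history. From that cycle on, it outputs a fixed percept with reward $1$. An index of $\nu_i^\circ$ is computable from $(i,j,k,q)$, and can be chosen injectively in $i$. Its complexity is at most $K(i)+2\log_2((j+1)kq)+O(1)$.

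Let $\xi^\circ$ be the mixture that gives $\nu_i^\circ$ the weight of $\nu_i$ in $\xi$. For some $c\ge1$ depending only on $\pi$ and the machine,
$$\xi\ge\frac{\xi^\circ}{c\,((j+1)kq)^2}.$$
The environment $\xi^\circ$ never produces a broken history, and $\xi^\circ(h)\ge\xi(h)$ for unbroken $h$.

Let $h$ be an unbroken history in a trial under the $k$-th contract. By (N4), following $\pi_{h,L,q}$ gives $N'=0$ with $\xi^\circ$-probability one. Hence
$$G(h)\ge\frac{\xi(h)}{c\,((j+1)kq)^2}.\tag{9}$$

In epoch $j$ choose
$$q_j=\lceil\ln(4(j+1)T^2/\delta)\rceil,\qquad\Lambda_j=Cq_j,\qquad\varepsilon_j=\kappa_j=0,\qquad a_j=c\,(18(j+1)^4q_j)^2.$$
By (9), Lemma 2 applies to every trial, with $\Psi=\xi$ and with $\mathcal G$ the set of histories that are unbroken for its contract. Define $A_j$ by (5).

Suppose the actual history is broken for a fair contract of epoch $j$. Then, for some starting time and some $L$, the agent acted as $\pi_{h,L,q_j}$ does and received rewards that are not $(g,Cq_jL^\beta)$-steady. For a fixed starting time and $L$, this has $\mu$-probability at most $e^{-q_j}$. Indeed, a continuation of $h$ that is consistent with both policies has the same probability under both. There are $T$ starting times and $j+1$ values of $L$, so the total probability over all epochs is at most $\sum_j\delta/(4T)=\delta/2$.

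With Lemma 3, no fair trial ever fails, with probability at least $1-\delta$. For $T\le m$ we have $a_j=O(c\ell^{10})$ and $\Lambda_j=O(C\ell)$. Lemma 4 completes the proof. $\square$

## 7 Markov Decision Processes

As in [Hut02], an MDP is an environment in which the law of $x_t$ depends only on $x_{t-1}$ and $y_t$. We fix the initial state. The MDP is *ergodic* if each state can be reached from every other. Its *diameter* is the largest, over pairs of states, of the smallest expected travel time between them.

We use two known facts about MDPs of diameter at most $D$, where $D\ge1$.

- The equation $g_\mu+v(x)=\max_y\mathbf E[r_t+v(x_t)\mid x_{t-1}=x,\,y_t=y]$ has a solution with $\max v-\min v\le D$ [Put94, BT09]. Consequently $|V_n^{*\mu}(h)-ng_\mu|\le D$.
- From any state and for any $n>1$, the algorithm UCRL2 has regret at most $34D|\mathcal X|\sqrt{|\mathcal Y|\,n\log(n/\delta)}$ with probability at least $1-\delta$ [JOA10, Thm. 2].

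**Corollary 1 (Policy $p$ in ergodic MDPs).**

*(i) Let $w$ be any prior on the MDPs of diameter at most $D$, and let $\mu$ be one of them. With probability at least $1-\delta$, for all $m$,*
$$\mathrm{Reg}_m(g_\mu)\le O\Big(D^2|\mathcal X|^2|\mathcal Y|\,\big(K_{3m}+\ln\tfrac2\delta\big)^2\sqrt m\,\ln^3(2m)\Big).$$

*(ii) Under the universal mixture of any reference machine, almost surely $\mathrm{Reg}_m(g_\mu)\le\sqrt m\,(\ln m)^{O(1)}$ for large $m$, in every ergodic MDP $\mu$ with real transition probabilities.*

For example, suppose the logarithms of the transition probabilities are Lipschitz in a parameter in $[0,1]^d$, and the prior has a density bounded away from zero. Integrating over a cube of side $1/m$ gives $K_m\le d\ln m+O(1)$. Then (i) gives regret $\tilde O(\sqrt m)$ at every parameter, however the prior correlates the transitions. Over all MDPs of a given size and diameter, the order $\sqrt m$ cannot be improved in the worst case [JOA10, Thm. 5].

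**Proof:** (i) Run UCRL2 with confidence parameter $1/n$, crediting each cycle with the reward of the current state. This changes reward sums by at most $1$. The two facts show that the class is $(C_n,\frac12)$-learnable with $C_n=O(D|\mathcal X|\sqrt{|\mathcal Y|\ln2n})$. Apply Theorem 2.

(ii) A stationary policy attaining the maximum in the equation above is a finite table, so it is computable even when $\mu$ is not. Under it, the variables $r_t-g_\mu+v(x_t)-v(x_{t-1})$ are martingale differences with conditional range at most $D+1$. The Azuma–Hoeffding argument of Theorem 3(ii) shows that it sustains $g_\mu$ with parameters $(4D,\frac12)$.

To bound the redundancy, round every transition probability up to a multiple of $1/(2m|\mathcal X|)$ and renormalize. The resulting MDP $\nu$ has complexity $O(\ln m)$, and $\nu(h)\ge e^{-1/2}\mu(h)$ for $|h|\le m$. So $K_m=O(\ln m)$, and Theorem 5 applies. $\square$

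## 8 Conclusions

**Summary:** One strictly increasing utility gives exact Bayes-optimal agents guarantees of the kind known for Bayesian prediction. In learnable classes, the regret depends on the prior only through the redundancy. In arbitrary classes, the other hypotheses cannot prevent the agent from attaining a sustainable rate. Under the universal mixture both features hold together, relative to any computable strategy.

**Scope:** The theorems concern the maximizer of $u$. The examples in Sections 4 and 5 show that some change of objective is unavoidable. The utility is a designed one, and it gives strong priority to the current trial, so $p$ may enter traps that a patient reward maximizer would avoid. For this reason Theorem 2 asks for learnability from every history, and it does not contain the theorem of [Hut02] for classes with traps. We make no claim that $p$ can be computed efficiently, or at all for the universal mixture.

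**Semimeasures:** AIXI is usually defined with a mixture of semicomputable semimeasures. These become environments when their missing mass is sent to an extra absorbing percept, and Theorem 3 then applies whatever reward this percept has. Theorem 5 is stated for the mixture of computable environments. We do not know whether it extends to semimeasures when the extra percept has reward $0$.

**Outlook:** We have not optimized the logarithmic factors. It is open whether the quadratic dependence on the redundancy can be reduced to the square root familiar from prediction. It would also be interesting to characterize the utilities for which these theorems hold, and to find one with a simple closed form.
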